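# Spacing Helps: Sharp Rates for Finite Weight Averaging on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** LAtest Weight Averaging (LAWA) averages $k$ widely spaced checkpoints from $T$ steps of Stochastic Gradient Descent (SGD). Existing theory gives the rate $\log(T/k)/\sqrt T$ for consecutive checkpoints and a worse bound for spaced ones. We prove that spacing is in fact an advantage. For convex, Lipschitz and smooth losses with i.i.d. samples, $k$ checkpoints spread evenly over the second half of training have error
$$\mathcal O\Big(\frac{\log T}{\log k}\cdot\frac1{\sqrt T}\Big).$$
For the standard constant learning rate and every $k\ge\log T$, we prove a matching lower bound. It holds for every placement of the checkpoints, even when the averaging weights are chosen in hindsight. Thus $T^{\varepsilon}$ spaced checkpoints attain the optimal rate $1/\sqrt T$ for any fixed $\varepsilon>0$, and $T^{o(1)}$ checkpoints never do. Consecutive checkpoints attain it only when $k=\Omega(T)$. The gain comes from algorithmic stability and disappears for non-smooth losses.

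**Keywords:** Finite weight averaging, Checkpoint spacing, Stability, Lower bounds.

## 1 Introduction

Weight averaging is a cheap way to improve the output of SGD. The classical scheme averages every iterate (Polyak and Juditsky, 1992). Large models are saved only occasionally, so methods such as Stochastic Weight Averaging (Izmailov et al., 2018) and LAWA (Kaddour, 2022) use a limited number of checkpoints. One must then decide how many to keep and how far apart to place them. Sanyal et al. (2023) report that wide spacing gives larger gains in language model pre-training.

Wang et al. (2024) study these methods together as Finite Weight Averaging (FWA). For convex objectives, they bound the error of the average of the last $k$ iterates by $\mathcal O(\log(T/k)/\sqrt T)$. This is optimal only when a constant fraction of all iterates is averaged. Their bound for checkpoints $d$ steps apart is $\mathcal O(d\log(T/kd)/\sqrt T)$, which suggests that spacing is harmful. They use smoothness only in a separate generalization analysis.

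We show that smoothness also governs convergence, and that it reverses the comparison (Table 1).

**Table 1.** Order of the worst-case error, multiplied by $\sqrt T$. "Spaced" means $d=\lfloor T/2k\rfloor$ and $k\ge2$. Cited results use steps proportional to $1/\sqrt t$. Our upper bounds cover these and constant steps, and our lower bounds use constant steps.

| Losses | Checkpoints | Upper bound | Lower bound |
|---|---|---|---|
| Non-smooth | last $k$ | $\log(T/k)$, Wang et al. (2024) | $\log(T/k)$, Harvey et al. (2019) |
| Non-smooth | $k$ spaced | $\log T$, from Shamir and Zhang (2013) | $\log(T/k)$, Prop. 7 |
| Smooth | last $k$ | $\log(T/k)$, Wang et al. (2024) | $\frac{\log(T/k)}{\log(2+\log(T/k))}$, Thm. 6 |
| **Smooth** | **$k$ spaced** | $\frac{\log T}{\log k}$, **Thms. 3, 4** | $\frac{\log T}{\log k}$ for $k\ge\log T$, **Thm. 6** |

Each direction has its own obstacle. An upper bound based only on convexity and unbiased gradients would also hold for non-smooth losses, where the improvement is false. A lower bound must make the loss rise at each of $k$ prescribed times. Yet the noise distribution never changes, and no update can push two trajectories apart.

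For the upper bound, we track the Wasserstein distance between the laws of the iterates at two different times. Stability makes this distance monotone. As a result, the total amount by which the loss exceeds its own trailing average is bounded over the whole run, and separated checkpoints must share that amount. For the lower bound, we show that additive i.i.d. noise can sustain a slow deterministic rotation on a convex objective. Rotations of different periods serve as clocks, which raise the loss at the prescribed times.

### 1.1 Contributions

- We bound the error of LAWA for every number of checkpoints and every interval, with constant or decaying learning rates (Theorems 3 and 4). Spacing replaces $\log(T/k)$ by $\log T/\log k$.
- We prove that no other placement or weighting of $k\ge\log T$ checkpoints is better by more than a constant factor. We also determine exactly when LAWA attains the rate $1/\sqrt T$ (Theorems 5 and 6).
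- We show that smoothness cannot be dropped (Proposition 7), and we derive an excess risk bound for multi-pass training (Corollary 8).

## 2 Related Work

**Averaging algorithm.** Suffix averaging attains optimal rates by using a constant fraction of the iterates (Rakhlin et al., 2012). Trainable Weight Averaging learns the coefficients of saved checkpoints (Li et al., 2022), and our lower bound covers such rules when the coefficients sum to one. Shen and Li (2026) characterize optimal averaging for convex quadratics with additive i.i.d. noise. The closest work on spacing for general convex losses is Wang et al. (2024).

**Last iteration.** Shamir and Zhang (2013) obtain the rate $\log T/\sqrt T$ by using earlier iterates as comparators, an idea on which we build. Harvey et al. (2019) show that this rate is tight for non-smooth losses, and they extend their lower bound to combinations of the last $k$ iterates. Zamani and Glineur (2023) give exact constants, and Kornowski and Shamir (2026) determine the best horizon-free rate. Grimmer and Shen (2026) find exact last-iterate guarantees for smooth objectives with a bounded-variance oracle. For i.i.d. smooth convex losses, the last-iterate bounds of Attia et al. (2025), Garrigos et al. (2025) and Schliserman and Koren (2026) contain logarithmic factors.

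**Stability.** Hardt et al. (2016) derive generalization bounds from the non-expansiveness of gradient steps. Its consequence for Wasserstein distances is standard (Dieuleveut et al., 2020). Inequalities like (2) below appear in the analysis of Langevin algorithms (Durmus et al., 2019). Our new step is to apply both to two times of the same run and average over the lag. The lower bound uses smooth convex interpolation (Taylor et al., 2017) and the rearrangement inequality for supermodular kernels (Lorentz, 1953). We prove the forms that we need.

## 3 Problem Setup

Let $F(w;z)$ be a loss on a finite-dimensional Euclidean space, and let $R(w)=\mathbb E_zF(w;z)$ be the risk. Let $W$ be a closed convex set, possibly the whole space, and let $w_0\in W$.

**Assumption 1 (Convex, smooth and Lipschitz).** Each $F(\cdot;z)$ is convex and $\beta$-smooth, and $\|\nabla F(w;z)\|\le L$ on $W$.

**Assumption 2 (Initial distance).** $R$ attains its minimum $R^\star$ over $W$ at a point $w^\star$ with $\|w_0-w^\star\|\le D$.

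**Assumption 3 (Bounded domain).** The diameter of $W$ is at most $D$.

Assumptions 1 and 2 hold throughout, except in Proposition 7. Assumption 3 is used only where stated. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 3.1 SGD, LAWA, and FWA

**SGD.** Given i.i.d. samples $z_1,z_2,\dots$, the iterates are
$$w_t=\Pi_W\big(w_{t-1}-\alpha_t\nabla F(w_{t-1};z_t)\big).$$
We write $\epsilon_t=\mathbb ER(w_t)-R^\star\ge0$.

**LAWA.** Let $T\ge16$ and $kd\le T/2$. The output is
$$\bar w^{k,d}=\frac1k\sum_{i=0}^{k-1}w_{T-id}.$$
The case $d=1$ is tail averaging, and $k=1$ is the last iterate. Our bounds involve
$$\Lambda=\Lambda(k,d)=1+\frac{\log d}{\log 2k}+\log\frac{T}{kd}.\tag{1}$$

**FWA.** More generally, one fixes a set $A\subset\{0,\dots,T\}$ of at most $k$ times and returns a convex combination of $\{w_t:t\in A\}$. Define
$$\mathcal E(k,d)=\sup\ \mathbb E\big[R(\bar w^{k,d})-R^\star\big],\qquad 
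\mathcal E^\star(k)=\min_{1\le|A|\le k}\ \sup\ \mathbb E\min_{w\in\operatorname{conv}\{w_t:t\in A\}}\big[R(w)-R^\star\big].$$
The suprema are over all instances satisfying Assumptions 1 and 2, in all dimensions. The second quantity allows the best placement and the best weights in hindsight.

### 3.2 The Non-Expansive Property

Let $\mathcal W(t,s)$ be the squared 2-Wasserstein distance between the laws of $w_t$ and $w_s$. It is the minimum of $\mathbb E\|w-w'\|^2$ over all couplings $(w,w')$ of these laws.

**Lemma 1.** *For all $s,t\ge0$,*
$$2\alpha_{t+1}(\epsilon_t-\epsilon_s)\le\mathcal W(t,s)-\mathcal W(t+1,s)+\alpha_{t+1}^2L^2.\tag{2}$$
*If the step size is a constant $\alpha\le2/\beta$, then also*
$$\mathcal W(t+1,s+1)\le\mathcal W(t,s).\tag{3}$$

Inequality (2) describes advancing one of two runs, and (3) describes advancing both. The proof is in Appendix A.1.

## 4 Convergence Analysis

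### 4.1 Upper Bounds

For $t\ge m-1$, define the trailing averages
$$\bar\epsilon_m(t)=\frac1m\sum_{\ell=0}^{m-1}\epsilon_{t-\ell},\qquad V_m(t)=\frac1m\sum_{\ell=0}^{m-1}\mathcal W(t,t-\ell).$$

**Lemma 2 (Total overshoot).** *For a constant step size $\alpha\le2/\beta$ and any $t_0\ge m-1$,*
$$\sum_{t\ge t_0}\Big(\epsilon_t-\bar\epsilon_m(t)-\frac{\alpha L^2}{2}\Big)_+\le\frac{V_m(t_0)}{2\alpha}.$$

The positive part sits inside the sum. A period of low loss therefore cannot pay for a later spike. The proof is in Appendix A.2.

**Theorem 3 (Constant learning rate).** *If $\alpha_t=\alpha\le2/\beta$, then*
$$\mathbb ER(\bar w^{k,d})-R^\star\le C\Big(\frac{D^2}{\alpha T}+\alpha L^2\Lambda\Big).$$

**Theorem 4 (Decaying learning rate).** *Suppose that Assumption 3 holds, $\alpha_t=\alpha_1/\sqrt t$ and $2\alpha_1\beta\le\sqrt T$. Then*
$$\mathbb ER(\bar w^{k,d})-R^\star\le C\Big(\frac{D^2}{\alpha_1}+\alpha_1L^2\Big)\frac{\Lambda}{\sqrt T}.$$

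Both proofs are in Appendix B.

**Remark.** For the standard step size, the right side of Lemma 2 is $\mathcal O(m\alpha L^2)$ after a burn-in. Suppose that we average the loss over a window of length $m$ before each checkpoint. This involves $km$ distinct times, so Lemma 2 lets us enlarge every window to length $km$ at cost $\mathcal O(\alpha L^2)$. The usual argument only doubles the window at that cost. The base of the logarithm thus changes from $2$ to $k$.

**Remark.** For fixed $k\ge2$, the factor $\Lambda(k,d)$ decreases as $d$ grows. The LAWA bound of Wang et al. (2024), which does not assume smoothness, increases with $d$.

### 4.2 Lower Bounds

**Theorem 5.** *There are absolute constants $C_0,c>0$ with the following property. Let the step size be a constant $\alpha\le\min\{1/\beta,\,D/(L\sqrt T)\}$. Let $k,J\ge1$ be integers, put $K=C_0(kJ)^2$, and suppose that $K^{4J}\le\alpha\beta T$. Let $A\subset\{0,\dots,T\}$ be covered by $k$ intervals of length $TK^{-J}$.*

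*Then there is an unconstrained instance with bounded additive i.i.d. gradient noise on which, with probability at least $1/2$, every affine combination $\bar w$ of $\{w_t:t\in A\}$ satisfies*
$$R(\bar w)-R^\star\ge c\,\alpha L^2J.$$

The proof is in Appendices C.1–C.3. Combining it with Theorem 3 gives our main result.

**Theorem 6 (Sharp rate).** *Let $\alpha_t=D/(L\sqrt T)$ and $1\le\beta D/L\le\sqrt T$.*

1. *If $\log T\le k\le T/2$, then*
$$c\,\frac{DL}{\sqrt T}\cdot\frac{\log T}{\log k}\ \le\ \mathcal E^\star(k)\ \le\ \mathcal E\big(k,\lfloor T/2k\rfloor\big)\ \le\ C\,\frac{DL}{\sqrt T}\cdot\frac{\log T}{\log k}.$$
2. *For all $k,d$ with $kd\le T/2$,*
$$c\,\frac{DL}{\sqrt T}\cdot\frac{\Lambda}{\log(1+\Lambda)}\ \le\ \mathcal E(k,d)\ \le\ C\,\frac{DL}{\sqrt T}\cdot\Lambda.$$

*In particular, as $T\to\infty$, LAWA has worst-case error $\mathcal O(DL/\sqrt T)$ if and only if $kd=\Omega(T)$ and $k=T^{\Omega(1)}$.*

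The proof is in Appendix C.4.

**Remark.** Take $k=T^\varepsilon$ with $0<\varepsilon<1$ fixed. Spaced checkpoints are within a factor $\mathcal O(1/\varepsilon)$ of the optimal rate. The same number of consecutive checkpoints loses a factor $\Omega(\log T/\log\log T)$.

The next result is a periodic version of the example of Harvey et al. (2019). It shows that spacing does not remove the logarithm without smoothness.

**Proposition 7 (Non-smooth losses).** *Let $d$ be an even divisor of $T$, and let $\alpha_t=\alpha\le D/(L\sqrt T)$. There is a convex $L$-Lipschitz problem satisfying Assumption 2, with exact subgradients, on which $R(\bar w^{k,d})-R^\star\ge c\,\alpha L^2\log d$ for every $k$.*

The proof is in Appendix C.5.

## 5 Generalization Bound

Sampling with replacement from a training set is i.i.d. sampling from the empirical distribution. Theorem 3 therefore also applies to multi-pass training.

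**Corollary 8.** *Suppose that Assumption 3 holds. Run SGD with constant step size $\alpha\le2/\beta$, sampling with replacement from $n$ i.i.d. examples. The population risk satisfies*
$$\mathbb ER(\bar w^{k,d})-R^\star\le C\Big(\frac{D^2}{\alpha T}+\alpha L^2\Lambda\Big)+\frac{2\alpha L^2}{n}\Big(T-\frac{(k-1)d}{2}\Big).$$

The proof is in Appendix B.4.

**Remark.** For $k\ge2$, both terms improve as $d$ grows. With $T=n$ and $\alpha=D/(L\sqrt n)$, keeping $n^\varepsilon$ spaced checkpoints gives excess risk $\mathcal O(DL/(\varepsilon\sqrt n))$.

## 6 Conclusions

For smooth convex learning with the standard constant step size, keeping only $k\ge\log T$ checkpoints costs a factor $\Theta(\log T/\log k)$ in the worst case. Equal spacing with equal weights attains this factor. The advantage over tail averaging comes from non-expansiveness, the same property that underlies generalization.

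**Limitation.** For $k<\log T$, or when $kd\ll T$, our upper and lower bounds can differ by a factor $\mathcal O(\log\log T)$. The lower bounds use constant step sizes and high dimension. Like last-iterate lower bounds, they concern times fixed in advance and do not apply to a uniformly random stopping time. All results are worst-case statements about convex losses, and we report no experiments.

## Appendix A. Proof of Some Basic Properties

### A.1 Proof of Lemma 1

Let $(w,w')$ be an optimal coupling of the laws of $w_t$ and $w_s$, and let $z$ be an independent sample. The point $w^+=\Pi_W(w-\alpha_{t+1}\nabla F(w;z))$ has the law of $w_{t+1}$. Since $w'\in W$,
$$\mathcal W(t+1,s)\le\mathbb E\|w^+-w'\|^2\le\mathcal W(t,s)-2\alpha_{t+1}\mathbb E\langle\nabla R(w),w-w'\rangle+\alpha_{t+1}^2L^2.$$
By convexity the last expectation is at least $\epsilon_t-\epsilon_s$. This proves (2).

The gradients $g,g'$ of $F(\cdot;z)$ at $w,w'$ satisfy the co-coercivity inequality $\|g-g'\|^2\le\beta\langle g-g',w-w'\rangle$. Hence the update is non-expansive for $\alpha\le2/\beta$. Updating both points with the same sample proves (3). ∎

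Taking $w'=w^\star$ in the first computation and summing gives the usual bound
$$\sum_{t=t_1}^{t_2}2\alpha_{t+1}\epsilon_t\le\mathbb E\|w_{t_1}-w^\star\|^2+L^2\sum_{t=t_1}^{t_2}\alpha_{t+1}^2.\tag{4}$$

### A.2 Proof of Lemma 2

Since $\mathcal W(t+1,t+1)=0$,
$$\sum_{\ell=0}^{m-1}\mathcal W(t+1,t-\ell)=\sum_{\ell=1}^{m}\mathcal W(t+1,t+1-\ell)\ge mV_m(t+1).$$
Averaging (2) over $s=t-m+1,\dots,t$ therefore gives, for any step sizes,
$$2\alpha_{t+1}\big(\epsilon_t-\bar\epsilon_m(t)\big)-\alpha_{t+1}^2L^2\le V_m(t)-V_m(t+1).\tag{5}$$
For a constant step size, the right side is nonnegative by (3). It therefore also bounds the positive part of the left side. Sum over $t\ge t_0$. ∎

## Appendix B. Proof of the Upper Bounds

In this appendix, $\alpha=\alpha_T$ and $B=D^2/(\alpha T)+\alpha L^2$. In the setting of either Theorem 3 or Theorem 4, (4) gives
$$\sum_{T/4\le t\le T}\epsilon_t\le CTB.\tag{6}$$

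### B.1 Enlarging the Windows

**Lemma 9.** *Suppose that (6) holds and that, for some $P\ge\alpha L^2$ and all integers $1\le m\le T/16$,*
$$\sum_{3T/8\le t\le T}\big(\epsilon_t-\bar\epsilon_m(t)-\alpha L^2\big)_+\le Cm\Big(P+\frac{mB}{T}\Big).\tag{7}$$
*Then $\mathbb ER(\bar w^{k,d})-R^\star\le C(P\Lambda+B)$.*

*Proof.* Put $m_*=\lfloor T/16\rfloor$ and $N(m)=\max\{m,\,k\min(m,d)\}$. Define
$$m_0=1,\qquad m_{j+1}=\min\{2N(m_j),\,m_*\},$$
and let $I$ be the first index with $m_I=m_*$. Until it is capped, the sequence is multiplied by $2k$ while it is below $d$. One further step takes it to at least $2kd$, and every step at least doubles it. Hence
$$I\le2+\frac{\log d}{\log2k}+\log_2\frac{T}{kd}\le2\Lambda,\qquad\sum_{j<I}m_j\le2m_*.$$

Let $\nu_0$ be the uniform distribution on the checkpoint times. Let $\nu_j$ be the law of $t-\ell$, where $t\sim\nu_{j-1}$ and $\ell$ is independent and uniform on $\{0,\dots,m_j-1\}$. All checkpoint times exceed $T/2$. So $\nu_j$ is supported in $[3T/8,T]$ for $j<I$, and $\nu_I$ is supported in $[T/4,T]$.

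Any $m_j$ consecutive times contain at most $\min\{k,\lceil m_j/d\rceil\}$ checkpoints. Conditioning on the first $j-1$ shifts gives
$$\max_t\nu_j(t)\le\frac{\min\{k,\lceil m_j/d\rceil\}}{km_j}\le\frac{2}{N(m_j)}\le\frac4{m_{j+1}}.$$
Write $E_j=\sum_t\nu_j(t)\epsilon_t$. For $j<I$, (7) gives
$$E_j-E_{j+1}=\sum_t\nu_j(t)\big(\epsilon_t-\bar\epsilon_{m_{j+1}}(t)\big)\le\alpha L^2+C\Big(P+\frac{m_{j+1}B}{T}\Big).$$
Since $\max_t\nu_I(t)\le1/m_*$, (6) gives $E_I\le CB$. Summing yields $E_0\le C(P\Lambda+B)$. Jensen's inequality bounds the error of $\bar w^{k,d}$ by $E_0$. ∎

### B.2 Proof of Theorem 3

Summing (2) over $t=s,\dots,s+\ell-1$ gives
$$0\le\mathcal W(s+\ell,s)\le\ell\alpha^2L^2+2\alpha\sum_{i=0}^{\ell-1}(\epsilon_s-\epsilon_{s+i}).\tag{8}$$
Let $M=\lfloor T/8\rfloor$. By (4), some $s_0<M$ has $\epsilon_{s_0}\le CB$. For every $i\ge0$,
$$\sum_{s=s_0}^{s_0+M-1}(\epsilon_s-\epsilon_{s+i})\le\sum_{s=s_0}^{s_0+i-1}\epsilon_s\le i\Big(\epsilon_{s_0}+\frac{\alpha L^2}2\Big)\le CiB.$$
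The first inequality uses telescoping and nonnegativity. The second is (8) at $s_0$.

Let $t_0=\lceil3T/8\rceil$ and $\ell<T/16$. Every $s\in[s_0,s_0+M)$ is at most $t_0-\ell$, so (3) gives $\mathcal W(t_0,t_0-\ell)\le\mathcal W(s+\ell,s)$. Averaging (8) over these $s$ yields
$$\mathcal W(t_0,t_0-\ell)\le\ell\alpha^2L^2+C\alpha\ell^2B/T.$$
Lemma 2 now gives (7) with $P=\alpha L^2$. Apply Lemma 9. ∎

### B.3 Proof of Theorem 4

For $T/4\le t\le T$, we have $\alpha/2\le\alpha_{t+1}\le2\alpha\le1/\beta$. Fix $T/4\le s\le t\le T$. Put $\eta=\alpha_{t+1}$ and $\delta=\alpha_{s+1}-\eta$, so that $0\le\delta\le C\alpha(t-s)/T$.

Couple $w,w'$ optimally and use a common sample, with gradients $g,g'$. Before projection, the squared distance after the update is
$$\begin{aligned}\|w-w'-\eta(g-g')+\delta g'\|^2\le{}&\|w-w'\|^2-2\eta\langle g-g',w-w'\rangle+2\eta^2\|g-g'\|^2\\&+2\delta\langle g',w-w'\rangle+2\delta^2L^2.\end{aligned}$$
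The two terms containing $\eta$ have a nonpositive sum by co-coercivity. Convexity gives $\mathbb E\langle g',w-w'\rangle\le\epsilon_t$. Thus
$$\mathcal W(t+1,s+1)\le\mathcal W(t,s)+2\delta\epsilon_t+2\delta^2L^2.$$
For $m\le T/16$, this and (6) imply
$$\sum_{5T/16\le t\le T}\big(V_m(t+1)-V_m(t)\big)_+\le C\alpha mB.$$

Summing (2) also gives $\mathcal W(t,t-\ell)\le4\ell\alpha(\epsilon_{t-\ell}+\alpha L^2)$ when $t-\ell\ge T/4$. Averaging over $t$ and using (6), we find $t_0\in[5T/16,3T/8]$ with $V_m(t_0)\le C\alpha mB$.

The total decrease of a nonnegative sequence is at most its initial value plus its total increase. Therefore
$$\sum_{t=t_0}^T\big(V_m(t)-V_m(t+1)\big)_+\le C\alpha mB.$$
By (5), condition (7) holds with $P=B$. Apply Lemma 9, noting that $B=(D^2/\alpha_1+\alpha_1L^2)/\sqrt T$. ∎

### B.4 Proof of Corollary 8

Run SGD with the same indices on two training sets that differ in one example. A step on a common example is non-expansive. A step on the differing example has probability $1/n$ and increases the distance by at most $2\alpha L$. Thus $\mathbb E\|w_t-w'_t\|\le2\alpha Lt/n$.

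Averaging over the checkpoints and using the Lipschitz bound shows that LAWA is uniformly stable, with parameter equal to the last term of the corollary. Uniform stability bounds the expected difference between population and empirical risk by the same parameter (Hardt et al., 2016, Theorem 2.2).

Conditionally on the training set, Theorem 3 bounds the empirical excess risk. The expected minimum of the empirical risk is at most $R^\star$. Adding the two bounds proves the claim. ∎

## Appendix C. Proof of the Lower Bounds

We construct an instance with step size $1$ and smoothness $\mu=\alpha\beta\le1$, and rescale it at the end. The constant $C_0$ is chosen last, and no constant $C$ depends on it.

Put $\tau_j=TK^{-j}$ and $\tau=\tau_J$. For a curve $p:\mathbb R\to\mathcal H$ in a real Hilbert space, write $p_s=p(s)$ and
$$[p]=\max_{0\le i\le2}\ \sup_s\ \tau^i\|p^{(i)}(s)\|.$$

### C.1 A Deterministic Inequality

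A gradient flow $\zeta$ of a convex function with values $\psi$ satisfies $\psi_s-\psi_t\le-\langle\zeta_s',\zeta_s-\zeta_t\rangle$, which forces $\psi$ to be nonincreasing. We first show that adding a bounded skew-symmetric term allows high peaks. Appendix C.2 produces that term from noise.

**Lemma 10.** *For every $\delta>0$ there is $c_1=c_1(\delta)\in(0,1]$ such that, for all sufficiently large $C_0$, there are curves $\zeta,p,q$ and a function $\psi:\mathbb R\to[0,c_1J]$ with the following properties.*

*(a) $[p],[q]\le\delta$, $\ \|\zeta\|^2\le T$, $\ \|\zeta'\|\le\tau^{-1/2}$, $\ \|\zeta''\|\le\tau^{-3/2}$, $\ |\psi'|\le\tau^{-1}$ and $|\psi''|\le\tau^{-2}$.*

*(b) $\psi=c_1J$ on $A$, and $-\langle\zeta',\zeta\rangle\ge\psi$ everywhere.*

*(c) For all $s,t$,*
$$\psi_s-\psi_t\le-\langle\zeta'_s,\zeta_s-\zeta_t\rangle+\tfrac1{60}\big(\langle p_s,q_t\rangle-\langle q_s,p_t\rangle\big).$$

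*Proof.* **Step 1: the peaks.** Call the midpoints of the $k$ covering intervals the centres. For $1\le j\le J$, mollify the indicator of their $2\tau_j$-neighbourhood at scale $\tau_j$. This gives a smooth $b_j:\mathbb R\to[0,1]$ that equals $1$ within distance $\tau_j$ of the centres and $0$ beyond distance $3\tau_j$. It satisfies
$$|b_j'|\le C/\tau_j,\qquad|b_j''|\le C/\tau_j^2,\qquad\int b_j\le4k\tau_j.$$
Let $a=\sum_jb_j$. Then $a=J$ on $A$, $|a'|\le C/\tau$ and $|a''|\le C/\tau^2$. Since $b_{j+1}>0$ implies $b_j=1$, we have $b_j(s)=1$ exactly when $a_s\ge j$.

**Step 2: the rotations.** Let $\theta(x)\in L^2(\mathbb R)$ be the function $u\mapsto(4/\pi)^{1/4}e^{-2(u-x)^2}$. This unit curve has bounded derivatives of every order, and $\langle\theta(x),\theta(y)\rangle=e^{-(x-y)^2}$.

At each level $j$ we use two curves, each with a time scale $N$ and a strength $\eta$:

- the *main* curve has $(N,\eta)=(\tau_{j-1},1)$;
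- the *auxiliary* curve has $(N,\eta)=(\tau_j,K^{-1/2})$.

Both satisfy $\eta^2\tau_j/N=1/K$ and $\eta\tau_j/N\le K^{-1/2}$. Each curve is $s\mapsto r_s\theta(s/N)$, where
$$\bar r=\sqrt{N/J},\qquad v=\eta b_j/\bar r,\qquad r_s=\bar r-\int_{-\infty}^sv.$$
The total drop in radius is at most $4kJK^{-1/2}\bar r\le\bar r/2$. Hence $vr\ge\eta b_j/2$.

Let $\zeta$ be the orthogonal sum of these $2J$ curves. Since $v$ and $\bar r/N$ are at most $\tau_j^{-1/2}$,
$$\|\zeta\|^2\le2T,\quad\|\zeta'\|\le C\tau^{-1/2},\quad\|\zeta''\|\le C\tau^{-3/2},\quad-\langle\zeta',\zeta\rangle=\sum vr\ge a/2.\tag{9}$$

Write $\kappa=e^{-(s-t)^2/N^2}$. One curve contributes $P+E+S$ to $-\langle\zeta_s',\zeta_s-\zeta_t\rangle$, where
$$P=v_sr_s(1-\kappa),\qquad E=\tfrac12\kappa\,(v_s-v_t)(r_s-r_t),$$
$$S=\tfrac12\kappa\,(v_s+v_t)(r_s-r_t)+\frac{r_sr_t}{N}\big\langle\theta'(s/N),\theta(t/N)\big\rangle.$$
The kernel $S$ is skew-symmetric in $(s,t)$.

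**Step 3: absorbing $E$.** Fix $j$, and write $b=b_j$ and $\omega=\min\{1,|s-t|/\tau_j\}$. Then
$$|b_s-b_t|\,\Big|\int_t^sb\,\Big|\le Ck\tau_j(b_s+b_t)\omega^2.$$
For $\omega=1$, this follows from $\int b\le4k\tau_j$. For $\omega<1$, use $|b_s-b_t|\le\min\{C\omega,b_s+b_t\}$ and $|\int_t^sb|\le\tau_j\omega(b_s+C\omega)$.

It follows that both curves at level $j$ have
$$|E|\le C\frac{kJ}{K}(b_s+b_t)\omega^2=\frac{C}{\sqrt{C_0}}K^{-1/2}(b_s+b_t)\omega^2.$$
The symmetric part of the auxiliary curve's kernel $P$ is
$$\tfrac12(v_sr_s+v_tr_t)(1-\kappa)\ge\tfrac18K^{-1/2}(b_s+b_t)\omega^2.$$
For large $C_0$ it dominates the sum of the two terms $|E|$.

Let $\mathcal S$ be the sum of all kernels $S$ and of the skew-symmetric parts of the auxiliary kernels $P$. Keeping only the main kernels $P$, we get
$$-\langle\zeta_s',\zeta_s-\zeta_t\rangle-\mathcal S(s,t)\ge\frac12\sum_{j=1}^Jb_j(s)\Big(1-e^{-(s-t)^2/\tau_{j-1}^2}\Big)\ge\frac1{10}(a_s-a_t-2)_+.\tag{10}$$
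To see the last inequality, take an integer $j\in(a_t+1,a_s]$. Then $b_j(s)=1$ and $b_{j-1}(t)<1$, so $|s-t|\ge\tau_{j-1}-3\tau_j\ge\tau_{j-1}/2$. There are at least $a_s-a_t-2$ such integers, and $1-e^{-1/4}>1/5$.

**Step 4: small differences.** Fix a smooth, odd, compactly supported function $\chi$ with $\chi(x)=x$ on $[0,4]$ and $0\le\chi(x)\le x$ for $x\ge0$. Then $\chi(x)+2(x-2)_+\ge x$ for all real $x$. By (10), the skew-symmetric kernel $\mathcal A(s,t)=\frac1{20}\chi(a_s-a_t)-\mathcal S(s,t)$ satisfies
$$-\langle\zeta_s',\zeta_s-\zeta_t\rangle+\mathcal A(s,t)\ge\tfrac1{20}(a_s-a_t).\tag{11}$$

**Step 5: factorization.** Say that a kernel has *size* at most $M$ if it equals $\langle p_s,q_t\rangle$ for curves with $[p],[q]\le\sqrt M$. By rescaling the two curves, it suffices that $[p][q]\le M$. Orthogonal sums show that size is subadditive. Also $[fp]\le4[f][p]$ for scalar functions $f$.

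For each curve at level $j$,
$$[v]\le C\eta/\bar r,\qquad[\bar r-r]\le Ck\eta\tau_j/\bar r,\qquad[r]\le C\bar r,\qquad[\theta(\cdot/N)],\ [\theta'(\cdot/N)]\le C.$$
Using $\kappa=\langle\theta(s/N),\theta(t/N)\rangle$ and $r_s-r_t=(\bar r-r_t)-(\bar r-r_s)$, we obtain these sizes:

- the first term of $S$ has size at most $Ck\eta^2\tau_j/\bar r^2=CkJ/K$;
- the second term of $S$ has size at most $C\bar r^2/N=C/J$;
- the skew-symmetric part $\frac12(v_sr_s-v_tr_t)(1-\kappa)$ of an auxiliary $P$ has size at most $CK^{-1/2}$.

Each is at most $C/J$, so $\mathcal S$ has size at most $C$.

By Fourier inversion, there is a real, rapidly decreasing function $\hat\chi$ such that
$$\chi(x-y)=\int\hat\chi(u)\,(\sin ux\cos uy-\cos ux\sin uy)\,du.$$
Splitting $|\hat\chi|$ equally between the two factors writes this as an inner product of two $L^2$-valued curves. These curves and their first two derivatives are bounded. Composing with $a$ shows that $\chi(a_s-a_t)$ has size at most $C$.

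Thus $\mathcal A(s,t)=\langle p_s,q_t\rangle$ with $[p],[q]\le C$. By skew-symmetry, $\langle p_s,q_t\rangle-\langle q_s,p_t\rangle=2\mathcal A(s,t)$.

**Step 6: scaling.** Replace $(p,q,\zeta)$ by $(\lambda p,\lambda q,\lambda\zeta/\sqrt{30})$. Put $c_1=\lambda^2/600$ and $\psi=c_1a$. For sufficiently small $\lambda=\lambda(\delta)$, Steps 1 and 5 and (9) give (a) and (b). Multiplying (11) by $\lambda^2/30$ gives (c). ∎

### C.2 Producing the Skew-Symmetric Term from Noise

Put $m=\sqrt{\tau/\mu}$ and $\varrho=e^{-1/m}$. The hypothesis $K^{4J}\le\mu T$ gives
$$\mu m\ge K,\qquad m\le\tau,\qquad\frac m{\tau^2}=\frac1{\mu m\tau}\le\frac1{T\sqrt K}.\tag{12}$$

Let $e_*$ be a unit vector orthogonal to the space containing $p$ and $q$. For integers $u\ge0$, define
$$\phi_1(u)=\varrho^u-\varrho^{2u},\qquad\phi_2(u)=\varrho^u-\varrho^{3u},$$
$$x_t(u)=\varrho^ue_*+\phi_1(u)p_t+\phi_2(u)q_t,\qquad g_t(u)=x_t(u)-x_{t+1}(u+1).$$
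The vector $x_t(u)$ will be the contribution at time $t$ of the sample drawn $u$ steps earlier.

A sample is a pair $z=(i,\sigma)$, uniform on $\{1,\dots,T^2\}\times\{\pm1\}$. Put $\xi(z)=\sigma e_i\in\ell^2(\mathbb Z)$. A *history* is a sequence $h=(z_1,\dots,z_t)$ with $0\le t\le T$ and distinct labels $i$. Given a history, set $\xi_j=\xi(z_j)$ for $1\le j\le t$, and $\xi_j=e_j$ for $j\le0$. These vectors are orthonormal. Define
$$X_h=\sum_{u\ge0}\xi_{t-u}\otimes x_t(u),\qquad G_h=\sum_{u\ge0}\xi_{t-u}\otimes g_t(u).$$
Since $x_{t+1}(0)=e_*$, the extended history $hz$ satisfies
$$X_{hz}=X_h-G_h+\xi(z)\otimes e_*.\tag{13}$$

**Lemma 11.** *If $\delta$ is a sufficiently small absolute constant, then $\|X_h\|^2\le2m$, $\|G_h\|^2\le C/m$ and $\langle G_h,X_h\rangle\ge2/5$. Moreover, for histories $h,h'$ of lengths $s,t$,*
$$\langle G_h,X_h-X_{h'}\rangle-\frac{\|G_h-G_{h'}\|^2}{2\mu}\ge\frac{\langle p_s,q_t\rangle-\langle q_s,p_t\rangle}{60}-\frac{C|s-t|}{T\sqrt K}.\tag{14}$$

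*Proof.* Write $\Delta f(u)=f(u)-f(u+1)$. Then
$$g_t(u)=\Delta x_t(u)-\phi_1(u+1)(p_{t+1}-p_t)-\phi_2(u+1)(q_{t+1}-q_t).\tag{15}$$
For $0\le i\le2$ and $j=1,2$, we have
$$\Delta^i\varrho^u=(1-\varrho)^i\varrho^u,\qquad\frac1{2m}\le1-\varrho\le\frac1m,\qquad|\Delta^i\phi_j(u)|\le Cm^{-i}\varrho^u.$$
As $m\le\tau$, the components of $x_t(u)$ and $g_t(u)$ orthogonal to $e_*$ have norms at most $C\delta\varrho^u$ and $C\delta\varrho^u/m$. The first three claims follow from $\sum_u\varrho^{2u}\le m$ and $(1-\varrho)\sum_u\varrho^{2u}\ge1/2$.

**Reduction to matching equal ages.** Put $\hat x_t=x_t-g_t/\mu$. The left side of (14) equals a quantity depending only on $s$ and $t$, minus
$$\langle G_h,X_{h'}-G_{h'}/\mu\rangle=\sum_u\pm\langle g_s(u),\hat x_t(\pi u)\rangle.\tag{16}$$
Here $\pi$ is the partial injection that matches ages carrying the same label in the two histories.

The $e_*$-components of $\Delta g_s(u)$ and $\Delta\hat x_t(u)$ are at least $\varrho^u/(4m^2)$ and $\varrho^u/(4m)$, respectively. The second bound uses $\mu m\ge2$. Their orthogonal components have norms at most $C\delta\varrho^u/m^2$ and $C\delta\varrho^u/m$. For small $\delta$, it follows that
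$$Q(i,j):=\langle\Delta g_s(i),\Delta\hat x_t(j)\rangle\ge0\qquad\text{for all }i,j\ge0.$$
All these sequences decay geometrically, so $\langle g_s(u),\hat x_t(u')\rangle=\sum_{i\ge u,\,j\ge u'}Q(i,j)$. Hence (16) is at most
$$\sum_{i,j}Q(i,j)\,\#\{u\le i:\pi u\le j\}\le\sum_{i,j}Q(i,j)\big(1+\min\{i,j\}\big)=\sum_u\langle g_s(u),\hat x_t(u)\rangle.$$
The left side of (14) is therefore at least
$$\langle g_s,x_s-x_t\rangle-\frac{\|g_s-g_t\|^2}{2\mu},$$
where inner products and norms now include the sum over $u$.

**Evaluation.** Put $\ell=|s-t|$. By (15), $\|g_s-\Delta x_s\|\le C\sqrt m/\tau$. Also $\|x_s-x_t\|\le C\ell\sqrt m/\tau$. Replacing $g_s$ by $\Delta x_s$ in the inner product thus costs at most $C\ell m/\tau^2$.

Let $f_1(y)=y-y^2$ and $f_2(y)=y-y^3$. The sum $\sum_u\Delta\phi_i(u)\phi_j(u)$ is a Riemann–Stieltjes sum of mesh at most $1/m$, so it equals $\int_0^1f_i'f_j+\mathcal O(1/m)$. These integrals vanish for $i=j$, and
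$$\int_0^1f_1'f_2=-\tfrac1{60},\qquad\int_0^1f_2'f_1=\tfrac1{60}.$$
Therefore
$$\langle\Delta x_s,x_s-x_t\rangle=-\tfrac1{60}\langle p_s,q_s-q_t\rangle+\tfrac1{60}\langle q_s,p_s-p_t\rangle+\mathcal O\Big(\frac{\ell}{m\tau}\Big).$$
The two main terms add up to the skew-symmetric term in (14).

Finally, (15) and the bounds on $[p]$ and $[q]$ give $\|g_s-g_t\|\le Cm^{-1/2}\min\{1,\ell/\tau\}$. So $\|g_s-g_t\|^2/\mu\le C\ell/(\mu m\tau)$. By (12), all three errors are at most $C\ell/(T\sqrt K)$. ∎

### C.3 Proof of Theorem 5

Fix $\delta$ as in Lemma 11, so that $c_1$ is an absolute constant. Put $\gamma=\sqrt{c_1\mu}$.

**Step 1: the prescribed trajectories.** For a history $h$ of length $t$, define
$$Y_h=\sum_{u=0}^{t-1}(1-1/T)^u\xi_{t-u},\qquad y_t=\psi_t/\gamma.$$
We prescribe a point, a gradient and a value:
$$w_h=(X_h,\ Y_h,\ \zeta_t,\ y_t),\qquad\Gamma_h=(G_h,\ Y_h/T,\ \zeta_t-\zeta_{t+1},\ y_t-y_{t+1}),$$
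$$f_h=\frac14+\psi_t+\frac{\|Y_h\|^2}{2T}.$$
The second block will absorb discretization errors. The fourth ensures that averaging does not cancel the peaks.

Let $\Xi(z)=(\xi(z)\otimes e_*,\ \xi(z),\ 0,\ 0)$. It has mean zero and norm $\sqrt2$. By (13),
$$w_{hz}=w_h-\Gamma_h+\Xi(z).\tag{17}$$
Lemmas 10 and 11 and (12) give $\|\Gamma_h\|^2\le C/m\le C\mu/K$. The empty history has
$$\|w_\emptyset\|^2\le2m+T+J^2/\mu\le4T.$$
From now on we work in the finite-dimensional span of the vectors $w_h$, $\Gamma_h$, $\Xi(z)$ and the last coordinate axis.

**Step 2: the interpolation inequalities.** We claim that all histories $h,h'$ satisfy
$$I(h,h'):=f_{h'}-f_h+\langle\Gamma_h,w_h-w_{h'}\rangle-\frac{\|\Gamma_h-\Gamma_{h'}\|^2}{2\mu}\ge0.\tag{18}$$
Let their lengths be $s$ and $t$, and put $\ell=|s-t|$. Apart from $\psi_t-\psi_s$, the quantity $I(h,h')$ has one contribution from each block.

- The first is bounded below by (14).
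- The second, including the quadratic part of $f$, is
$$\frac1{2T}\Big(1-\frac1{\mu T}\Big)\|Y_h-Y_{h'}\|^2\ge\frac{\ell}{30T}.$$
Indeed, $\mu T\ge2$, the two supports differ in size by $\ell$, and each nonzero entry has magnitude at least $1/e$.
- For the third, Lemma 10(a) gives $\|\zeta_s-\zeta_{s+1}+\zeta_s'\|\le\tau^{-3/2}$ and $\|\zeta_s-\zeta_t\|\le\ell\tau^{-1/2}$. The two gradients differ by at most $\min\{2\tau^{-1/2},\ell\tau^{-3/2}\}$. The contribution is therefore at least $-\langle\zeta_s',\zeta_s-\zeta_t\rangle-C\ell/(\mu\tau^2)$.
- For the fourth, $|y'|\le1/(\gamma\tau)$ and $|y''|\le1/(\gamma\tau^2)$. The contribution is at least $-C\ell/(\mu\tau^2)-C\ell/(\mu^2\tau^3)$.

Add these bounds and use Lemma 10(c) and (12). For sufficiently large $C_0$,
$$I(h,h')\ge\frac\ell T\Big(\frac1{30}-\frac C{\sqrt K}\Big)\ge0.$$

**Step 3: the objective.** Let $y(w)$ denote the last coordinate of $w$. Define
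$$l_h(w)=f_h+\frac{\|\Gamma_h\|^2}{2\mu}+\langle\Gamma_h,w-w_h\rangle,\qquad\Psi(w)=\max\Big\{0,\ \gamma y(w),\ \max_hl_h(w)\Big\},$$
$$R(w)=\min_{w'}\Big\{\Psi(w')+\frac\mu2\|w'-w\|^2\Big\}.$$
All slopes of $\Psi$ have norm at most $1$. Its Moreau envelope $R$ is therefore convex, $1$-Lipschitz and $\mu$-smooth.

Put $\hat w_h=w_h-\Gamma_h/\mu$. Direct expansion gives $l_{h'}(\hat w_{h'})-l_h(\hat w_{h'})=I(h,h')\ge0$. Also, for $h$ of length $t$,
$$l_h(\hat w_h)\ge\psi_t+\frac14-\frac CK,\qquad\gamma y(\hat w_h)\le\psi_t+\frac1{\mu\tau}.$$
Thus $l_h$ attains the maximum defining $\Psi$ at $\hat w_h$, and $\Gamma_h\in\partial\Psi(\hat w_h)$. This is the optimality condition for $\hat w_h$ in the definition of $R(w_h)$. Consequently
$$\nabla R(w_h)=\Gamma_h.\tag{19}$$

We next locate a minimizer. Block by block, Lemmas 10 and 11 give
$$\langle\Gamma_h,w_h\rangle\ge\frac25+\frac{\|Y_h\|^2}{T}+\Big(\psi_t-\frac{\sqrt T}{\tau^{3/2}}\Big)-\frac{J}{\mu\tau}.$$
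Both negative terms have magnitude at most $K^{-1/2}$ by (12). So $l_h(0)\le0$ for large $C_0$. It follows that $\Psi(0)=0$ and $R(0)=R^\star=0$.

**Step 4: the error.** Take $F(w;z)=R(w)-\langle\Xi(z),w\rangle$ and $w_0=w_\emptyset$. Each loss is convex, $\mu$-smooth and $3$-Lipschitz, and the risk is $R$.

The $T$ sampled labels are distinct with probability at least $1-\binom T2/T^2\ge1/2$. On this event, (17) and (19) show that SGD with step size $1$ follows the prescribed trajectory. Every checkpoint in $A$ then has $\gamma y=c_1J$, and so does every affine combination $\bar w$ of them. Since $\Psi\ge\gamma y$,
$$R(\bar w)\ge\gamma y(\bar w)-\frac{\gamma^2}{2\mu}=c_1\Big(J-\frac12\Big)\ge\frac{c_1J}2.$$

Finally, replace the loss by
$$w\mapsto\frac{\alpha L^2}{9}\,F\Big(\frac{3w}{\alpha L};z\Big).\tag{20}$$
This loss is $L$-Lipschitz and $\beta$-smooth. SGD with step size $\alpha$ follows the same trajectory multiplied by $\alpha L/3$. The initial distance is at most $\alpha L\sqrt T\le D$, and the error is at least $c_1\alpha L^2J/18$. ∎

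### C.4 Proof of Theorem 6

The hypotheses give $\alpha\beta\le1$ and $\alpha\beta T\ge\sqrt T$. The upper bounds follow from Theorem 3, using $T/(kd)\le4$ when $d=\lfloor T/2k\rfloor$.

We first record a baseline lower bound. Let $R$ be the Moreau envelope of $s|w|$ on $\mathbb R$ with smoothness $\beta$, where $s=D/(2\alpha T)\le L$. Start at $w_0=D$ and use exact gradients. Since $s/\beta\le D/2$, all iterates stay in $[D/2,D]$, where $R$ is linear. Every convex combination has error at least $sD/4=DL/(8\sqrt T)$. This covers the cases below in which $J=0$.

For part 1, take $J=\lfloor c\log T/\log k\rfloor\le k$. Then $K\le C_0k^4$, so $K^{4J}\le\sqrt T$ for a sufficiently small $c$. Apply Theorem 5 with one interval around each checkpoint.

For part 2, let $H_1=\log T/\log2k$ and $H_2=\log(T/kd)$. Put $J_i=\lfloor cH_i/\log(2+H_i)\rfloor$ with $c$ sufficiently small.

- With $k$ intervals and $J=J_1$, we have $\log K\le C\log(2k)\log(2+H_1)$. Hence $K^{4J}\le\sqrt T$.
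- With one interval and $J=J_2$, we have $K=C_0J^2$ and $K^{8J}\le T/(kd)$. Hence $K^{4J}\le\sqrt T$, and an interval of length $TK^{-J}$ covers all the checkpoints.

Here $C_0$ is already fixed, so these constants are absolute. Theorem 5 and the baseline give
$$\mathcal E(k,d)\ge c\max\{1,J_1,J_2\}\,\frac{DL}{\sqrt T}.$$
Since $\Lambda\le1+H_1+H_2$, part 2 follows. By (1), $\Lambda$ stays bounded exactly when $kd=\Omega(T)$ and $k=T^{\Omega(1)}$. ∎

### C.5 Proof of Proposition 7

Let $m=d/2$, $W=[0,\infty)^m$ and $s=(1/(2i))_{i=1}^m$. Define
$$R(x)=\max\Big\{\langle s,x\rangle,\ \max_i\langle s-e_i,x\rangle\Big\}.$$
This function is $\sqrt2$-Lipschitz and equals $\langle s,x\rangle$ on $W$, where its minimum is $R(0)=0$. The vector $s$ is a subgradient throughout $W$. So is $s-e_i$ wherever $x_i=0$.

Define $x_t$ by $(x_t)_i=(1-j/(2i))_+$, where $j\in\{1,\dots,d\}$ and $j\equiv t+i\pmod d$. At each time at most one coordinate has $j=d$, and that coordinate is zero. Select the subgradient $s-e_i$ if such a coordinate $i$ exists, and $s$ otherwise. The last coordinate determines $t$ modulo $d$, so this selection is a function of the point.

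With this selection, $(x_t)$ is the projected subgradient trajectory with step size $1$, and $\|x_0\|\le\sqrt T$. At every multiple of $d$, all coordinates equal $1/2$. The average therefore has error $\sum_{i\le m}1/(4i)\ge c\log d$. Rescale as in (20). ∎
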